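# Optimal Distortion from a Shortlist in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear social choice, voters and candidates are $d$-dimensional vectors and utilities are inner products. Ge, Kehne, and Vorobeychik gave a randomized rule with distortion $2\sqrt d$ in this model, which is optimal up to a constant factor. Their rule needs every voter to rank every candidate, although the model is meant for candidate sets too large to list.

We show that almost none of this information is needed. Rankings of $d^{O_\varepsilon(\log d)}$ candidates, shortlisted before any vote is seen, suffice for distortion $(\sqrt2+\varepsilon)\sqrt d+1$ against the best of *all* candidates. More generally, for every $N\ge2$, the optimal distortion of an election on a shortlist of $N$ candidates is
$$\Theta\left(\sqrt{d\left(1+\frac dN+\frac{\log^2d}{\log N}\right)}\right).$$
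With adaptive questions, a total of $\widetilde O(d^{3/2})$ pairwise comparisons suffices for distortion $O(\sqrt d)$, however many voters and candidates there are.

## 1 Introduction

A ranking tells us which options a voter prefers, but not by how much. A rule that sees only rankings may therefore miss the option of highest utilitarian welfare. The largest factor it can lose is its *distortion* (Procaccia and Rosenschein 2006). With $m$ candidates and unit-sum utilities, the best randomized rules have distortion $\Theta(\sqrt m)$ (Boutilier et al. 2015; Ebadian et al. 2024).

This says little when the candidates are, for instance, all the possible outputs of a language model. Ge, Kehne, and Vorobeychik (2026), henceforth GKV, address such settings by taking utilities to be linear in a $d$-dimensional embedding. Their main result, Theorem 6, is that the *linear stable lottery rule* has distortion at most $2\sqrt d$ when the candidate embedding is known. This removes $m$ from the guarantee. The input, however, is still a ranking of all $m$ candidates from each voter.

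Can $m$ be removed from the ballots too? The obvious approach is to use the embedding to draw up a shortlist, and to hold the election on it. This incurs two losses. The best shortlisted candidate may be worse than the optimum by a factor of nearly $\sqrt d$ (Example 1), and voting may lose a factor of $\sqrt d$ against the best shortlisted candidate. We show that for a suitable shortlist these losses do not multiply.

**Summary of contributions.** Table 1 lists our results. The *cover lottery rule* strengthens the main theorem of GKV under the same assumptions. It uses rankings of only $d^{O_\varepsilon(\log d)}$ candidates, and it lowers the leading constant from $2$ to $\sqrt2+\varepsilon$ (Theorem 4). The *sampled coordinate rule* handles shorter lists, and attains $O(\sqrt{d\log d})$ with about $d/\log d$ candidates (Theorem 2).

Two lower bounds show that these rules give the right order of distortion at every shortlist size (Theorem 5). In particular, the optimum is $\Theta(\sqrt{d\log d})$ for all sizes from $d/\log d$ up to any fixed polynomial in $d$. Size $d^{\Theta(\log d)}$ is necessary and sufficient for $O(\sqrt d)$. Finally, an adaptive rule attains $O(\sqrt d)$ by putting $\widetilde O(d)$ pairwise comparisons to each of $\widetilde O(\sqrt d)$ sampled voters (Theorem 6).

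| Information from voters | Distortion | Source |
|---|---|---|
| Rankings of all $m$ candidates | $\le 2\sqrt d$ | GKV |
| Shortlist of size $d^{O_\varepsilon(\log d)}$ | $\le(\sqrt2+\varepsilon)\sqrt d+1$ | Thm. 4 |
| Shortlist of size $d^r$, $1\le r\le\log d$ | $\Theta(\sqrt{d\log(d)/r})$ | Thm. 5 |
| Shortlist of size $d/\log d\le N\le d$ | $\Theta(\sqrt{d\log d})$ | Thm. 5 |
| Shortlist of size $2\le N\le d/\log d$ | $\Theta(d/\sqrt N)$ | Thm. 5 |
| $\widetilde O(d^{3/2})$ adaptive comparisons in total | $O(\sqrt d)$ | Thm. 6 |

*Table 1: Randomized distortion with a known candidate embedding. The benchmark is always the best of all $m$ candidates.*

**Further related work.** The closest subsequent work is by Ge, Halpern, Kehne, and Vorobeychik (2026), who approximately maximize welfare using one comparison per sampled voter. They assume that every direction in $\mathbb R^d$ is realized by the difference of two options that can be queried. We compare only actual candidates, which may be placed arbitrarily. In that case distortion $\Omega(\sqrt d)$ is unavoidable.

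For unit-sum utilities, Mandal et al. (2019) and Borodin et al. (2022) trade distortion against the size of a ballot, with bounds that depend on $m$. Elkind, Han, and Xia (2026) discuss shortlisting as a general problem in social choice. Regret-minimizing sets (Nanongkai et al. 2010) are subsets that contain a near-optimal point for every linear utility. Our shortlists are too small to have that property.

Our rules follow Ebadian et al. (2024) and GKV in mixing a vote-independent lottery with variants of the stable lotteries of Cheng et al. (2020). Other borrowed techniques are credited where they are used.

## 2 Model and Preliminaries

We use the model of GKV, with $d\ge2$. There are $n$ voters $V$ and a finite set $C$ of $m$ candidates. Superscripts denote coordinates, and $e_i$ is the $i$th basis vector. The assumptions are as follows.

- **Non-negativity and normalization.** All voters and candidates lie in the simplex $\Delta_d=\{x\in\mathbb R^d_{\ge0}:\|x\|_1=1\}$.
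- **Expressiveness.** Every voter lies in the cone of $C$, or equivalently in its convex hull $\mathrm{CH}(C)$.

Voter $v$ has utility $u_v(c)=v^\top c\in[0,1]$. Her ranking $\succ_v$ orders $C$ by utility, with ties broken arbitrarily. We write $\mathbb E_v$ for the average over voters and normalize welfare as $\mathrm{UW}(c)=\mathbb E_v[u_v(c)]$. Both $u_v$ and $\mathrm{UW}$ extend linearly to lotteries. Throughout, $c^*$ maximizes $\mathrm{UW}$ over $C$, and $x_+=\max(x,0)$.

A rule $f$ knows the candidate vectors but not the voter vectors. Its distortion $\mathrm D(f)$ is the supremum, over all $d$-dimensional instances, of $\mathrm{UW}(c^*)$ divided by the expected welfare of the winner.

**Definition 1 (Shortlist Rules).** An *$N$-shortlist rule* first chooses a set $S\subseteq C$ with $|S|\le N$, possibly at random, without seeing any votes. It then receives each voter's ranking of $S$ and elects a member of $S$, again possibly at random. We write $\mathrm D_N(d)$ for the infimum of $\mathrm D(f)$ over these rules.

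We need three kinds of lotteries. The first gives the guarantee of GKV's Theorem 5, here obtained by a Euclidean projection.

**Lemma 1.** There is a lottery $p_{\rm base}$ on at most $d$ candidates, depending only on $C$, with $\mathrm{UW}(p_{\rm base})\ge1/d$.

*Proof.* Let $x$ minimize $\|x\|_2$ over $\mathrm{CH}(C)$. First-order optimality gives $v^\top x\ge\|x\|_2^2\ge1/d$ for all $v\in\mathrm{CH}(C)$. Since $\Delta_d$ has dimension $d-1$, Carathéodory's theorem writes $x$ as a mixture of at most $d$ candidates. ∎

The other two come from the minimax argument for stable lotteries (Cheng et al. 2020), applied to a convex function of rank as in Charikar et al. (2025). Part (b) is a smoothed version of the proportional fairness bound of Ebadian et al. (2024).

**Lemma 2.** From the rankings of a nonempty set $S\subseteq C$ alone, one can choose the following lotteries on $S$.

(a) For each $\theta>0$, a lottery $p_\theta$ such that, whenever $a\in S$ and $0\le g_v\le\min(u_v(a),b)$ for all $v$,
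$$\mathrm{UW}(p_\theta)\ge\theta\,\mathbb E_v[g_v]-b\theta^2/2.$$

(b) A lottery $p_{\rm fair}$ such that, for all $a\in S$,
$$\mathbb E_v\left[\frac{u_v(a)}{u_v(p_{\rm fair})+1/d}\right]\le\ln(d+1).$$

*Proof.* Let $z_v(p,a)$ be the mass that $p$ puts on $\{c:c\succeq_va\}$. Then $u_v(p)\ge z_v(p,a)\,u_v(a)$.

Let $\varphi$ be continuous, convex and non-increasing on $[0,1]$. For lotteries $p,q$ on $S$, define
$$F(p,q)=\sum_aq_a\,\mathbb E_v[\varphi(z_v(p,a))].$$
This is convex in $p$ and linear in $q$. For each voter, $\sum_aq_a\varphi(z_v(q,a))$ is a right-endpoint Riemann sum of $\varphi$, so $F(q,q)\le\int_0^1\varphi$. By the minimax theorem, some $p$ satisfies
$$\mathbb E_v[\varphi(z_v(p,a))]\le\int_0^1\varphi\qquad\text{for all }a\in S.$$

For (a), take $\varphi(z)=(\theta-z)_+$, whose integral is at most $\theta^2/2$. With $z=z_v(p,a)$, we have $u_v(p)\ge g_vz\ge\theta g_v-b\varphi(z)$. Now average over $v$.

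For (b), take $\varphi(z)=1/(z+1/d)$, whose integral is $\ln(d+1)$. Since $u_v(a)\le1$, we have $u_v(p)+1/d\ge(z+1/d)\,u_v(a)$, which gives the claim. ∎

## 3 Shortlist Rules

We begin with a lower bound that already holds for unit-sum utilities. For $N\ge d$ it is the $\Omega(\sqrt d)$ bound of Boutilier et al. (2015). The proof is in Appendix A.

**Theorem 1.** $\mathrm D_N(d)=\Omega\big(d/\sqrt{\min(N,d)}\big)$.

Linear utilities pose a further difficulty, since even a long shortlist may contain no good candidate.

**Example 1.** Let $s=\lfloor d^{0.49}\rfloor$, and let $C$ consist of the uniform vectors on all $s$-subsets of $[d]$. A random $s$-subset meets a fixed one in at least $t$ points with probability at most $(s^2/d)^t$. So for any shortlist of size $d^{O(\log d)}$, some $c\in C$ shares only $O(\log d)$ coordinates with each member. If all voters equal $c$, every shortlisted candidate is worse than $c$ by a factor $\Omega(d^{0.49}/\log d)$.

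Our analyses therefore compare $c^*$ with many shortlisted candidates, each standing in for a few of its coordinates.

### 3.1 Small Shortlists

For $i\in[d]$, let $M_i=\max_{c\in C}c^i$, and let $a_i\in C$ attain this maximum. GKV use these candidates in their deterministic maximum coordinate plurality rule. We use a random sample of them.

**Definition 2 (Sampled Coordinate Rule, $f_{\rm SCR}$).** Given $N\ge2$, set
$$k=\min(N-1,d),\quad\rho=k/d,\quad J=\lceil\log_2d\rceil,\quad\Lambda=J+1/\rho,\quad\theta=\sqrt{\Lambda/d}.$$
Draw $I_1,\dots,I_k$ independently and uniformly from $[d]$. Shortlist $a_{I_1},\dots,a_{I_k}$ and one sample from $p_{\rm base}$. With probability $1/2$, elect that sample. Otherwise choose $j\in\{0,\dots,J-1\}$ with probability proportional to $\lambda_j=1+2^{-j}/\rho$, and draw the winner from $p_{2^j\theta}$.

**Theorem 2.** $\mathrm D(f_{\rm SCR})\le16\sqrt{d\Lambda}=O\big(\sqrt{d(d/N+\log d)}\big)$.

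*Proof.* Let $\bar v=\mathbb E_v[v]$ and $z_i=(\bar v^i-\theta)_+$. Let $Y=\sum_j\lambda_j\mathrm{UW}(p_{2^j\theta})$, which is a function of the random shortlist.

Suppose that $i$ is sampled and $z_i>0$. Expressiveness gives $v^i\le M_i$ for every voter, so $M_i>\theta\ge1/d$. Hence $2^{-j-1}<M_i\le2^{-j}$ for some $j\in\{0,\dots,J-1\}$. Apply Lemma 2(a) to $a_i$ with $g_v=2^{-j-1}v^i$ and $b=2^{-2j-1}$. This gives
$$\mathrm{UW}(p_{2^j\theta})\ge\theta\bar v^i/2-\theta^2/4\ge\theta z_i/2.$$
Since $\lambda_j\ge1+M_i/\rho$, every sampled $i$ satisfies
$$Y\ge\tfrac\theta2\,z_i\,(1+M_i/\rho).\tag{1}$$

Write $c=c^*$ and $w_i=c^i/(1+c^i/\rho)$. Then $w_i\le\rho$ and $\sum_iw_i\le1$. For the analysis, mark each draw $I_t$ independently with probability $w_{I_t}/\rho$. A given draw is marked and equal to $i$ with probability $w_i/k$, so it is marked with probability at most $1/k$. The first marked draw therefore exists and equals $i$ with probability at least
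$$\sum_{t=1}^k\Big(1-\frac{t-1}k\Big)\frac{w_i}k\ge\frac{w_i}2.$$
Applying (1) to this draw and using $M_i\ge c^i$, we get
$$\mathbb E[Y]\ge\frac\theta4\sum_iw_iz_i(1+M_i/\rho)\ge\frac\theta4\sum_ic^iz_i\ge\frac\theta4\big(\mathrm{UW}(c^*)-\theta\big).$$
Rearranging,
$$\mathrm{UW}(c^*)\le\theta+\frac{4\,\mathbb E[Y]}\theta\le16\sqrt{d\Lambda}\left(\frac1{2d}+\frac{\mathbb E[Y]}{4\Lambda}\right).$$
As $\sum_j\lambda_j\le2\Lambda$, the expression in parentheses is at most the expected welfare of $f_{\rm SCR}$. ∎

For $N\ge d$, Theorems 1 and 2 differ by a factor $\sqrt{\log d}$. This factor is necessary for every shortlist of polynomial size, as we prove in Appendix A.

**Theorem 3.** For $N\ge d$, $\mathrm D_N(d)=\Omega\Big(\sqrt{d\log^2(d)/\log N}\Big)$.

### 3.2 Large Shortlists

To match Theorem 3, we let each shortlisted candidate stand in for $r$ coordinates at once.

**Definition 3 (Covers).** For an integer $r\ge1$, a set $S\subseteq C$ is an *$r$-cover* if, for every $c\in C$ and every $T\subseteq[d]$ with $|T|\le r$, some $a\in S$ has $a^i\ge c^i-1/d$ for all $i\in T$.

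An $r$-cover of size at most $d^{2r}$ always exists. For each sequence of $r$ pairs $(i_t,j_t)\in[d]\times\{0,\dots,d-1\}$, include one candidate $a$ with $a^{i_t}\ge j_t/d$ for all $t$, if there is one.

The next lemma is the main step. It transfers guarantees against a cover to all of $C$. Cutting a sorted vector into blocks is a device from sparse recovery (Candès, Romberg, and Tao 2006).

**Lemma 3.** Let $S$ be an $r$-cover. For any $\alpha>0$ and any positive numbers $(U_v)_{v\in V}$,
$$\mathrm{UW}(c^*)\le\max_{a\in S}\mathrm{UW}(a)+\alpha\,\mathbb E_v[U_v]+\frac1{r\alpha}\max_{a\in S}\mathbb E_v\left[\min\Big(\frac{u_v(a)}{U_v},\alpha\Big)\right]+\frac1d.$$

*Proof.* Sort the coordinates of $c=c^*$ in non-increasing order. Cut them into consecutive blocks $T_0,T_1,\dots$ of size $r$, the last possibly smaller. Let $\gamma_t=\max_{i\in T_t}c^i$. For $t\ge1$, $\gamma_t$ is at most the average of $c$ on $T_{t-1}$. Hence
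$$\sum_{t\ge1}\gamma_t\le1/r.\tag{2}$$

Let $b_t\in S$ be the candidate that Definition 3 provides for $c$ and $T_t$. Put
$$x_{v,t}=\sum_{i\in T_t}v^i,\qquad y_{v,t}=\sum_{i\in T_t}v^i\,(c^i-1/d)_+.$$
Then $\sum_tx_{v,t}=1$ and $u_v(c)\le1/d+\sum_ty_{v,t}$. Moreover, $y_{v,t}\le u_v(b_t)$ and $y_{v,t}\le\gamma_tx_{v,t}$. In particular, block $0$ contributes $\mathbb E_v[y_{v,0}]\le\mathrm{UW}(b_0)$.

For the other blocks we claim that
$$y_{v,t}\le\alpha\,x_{v,t}U_v+\frac{\gamma_t}\alpha\min\Big(\frac{u_v(b_t)}{U_v},\alpha\Big).\tag{3}$$
This is clear if $y_{v,t}\le\alpha x_{v,t}U_v$. Otherwise,
$$x_{v,t}<\frac{y_{v,t}}{\alpha U_v}\le\frac{u_v(b_t)}{\alpha U_v}.$$
Since also $x_{v,t}\le1$, the second term of (3) is then at least $\gamma_tx_{v,t}\ge y_{v,t}$.

Sum (3) over $t\ge1$, average over voters, and apply (2). ∎

The factor $1/r$ in this lemma offsets the logarithm in Lemma 2(b).

**Definition 4 (Cover Lottery Rule, $f^r_{\rm CLR}$).** Shortlist an $r$-cover of size at most $d^{2r}$, together with the support of $p_{\rm base}$. Let $\theta=\sqrt{2/d}$ and $\alpha=\sqrt{d\ln(d+1)/r}$. Draw the winner from $p_\theta$, $p_{\rm fair}$ or $p_{\rm base}$, with probabilities proportional to $\sqrt{d/2}$, $\alpha$ and $\sqrt{d/2}+2\alpha+1$ respectively.

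**Theorem 4.** The rule $f^r_{\rm CLR}$ uses a deterministic shortlist of at most $d^{2r}+d$ candidates, and
$$\mathrm D(f^r_{\rm CLR})\le\sqrt{2d}+3\sqrt{\frac{d\ln(d+1)}r}+1.$$
In particular, $r=\lceil9\varepsilon^{-2}\ln(d+1)\rceil$ gives distortion at most $(\sqrt2+\varepsilon)\sqrt d+1$.

*Proof.* Lemma 2(a) with $g_v=u_v(a)$ and $b=1$ shows that every shortlisted $a$ has
$$\mathrm{UW}(a)\le\frac{\mathrm{UW}(p_\theta)}\theta+\frac\theta2=\sqrt{d/2}\,\Big(\mathrm{UW}(p_\theta)+\frac1d\Big).$$
Apply Lemma 3 with $U_v=u_v(p_{\rm fair})+1/d$. Its second term equals $\alpha\,\mathrm{UW}(p_{\rm fair})+\alpha/d$. By Lemma 2(b), its third term is at most $\ln(d+1)/(r\alpha)=\alpha/d$. Using $1/d\le\mathrm{UW}(p_{\rm base})$, we obtain
$$\mathrm{UW}(c^*)\le\sqrt{d/2}\;\mathrm{UW}(p_\theta)+\alpha\,\mathrm{UW}(p_{\rm fair})+\big(\sqrt{d/2}+2\alpha+1\big)\mathrm{UW}(p_{\rm base}).$$
The right side is $\sqrt{2d}+3\alpha+1$ times the expected welfare of the rule. ∎

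Together, these four theorems determine the whole trade-off.

**Theorem 5.** For all $d,N\ge2$, with absolute implied constants,
$$\mathrm D_N(d)=\Theta\left(\sqrt{d\left(1+\frac dN+\frac{\log^2d}{\log N}\right)}\right).$$

*Proof.* We start with the upper bound. If $N\le d^3$, use Theorem 2 and $\log d\le3\log^2(d)/\log N$. If $N>d^3$, use Theorem 4 with $r=\lfloor\log N/(3\log d)\rfloor\ge1$. Its shortlist has size at most $d^{2r}+d\le d^{3r}\le N$.

For the lower bound, Theorem 1 accounts for the terms $1$ and $d/N$. Theorem 3 accounts for the last term when $N\ge d$. If $\sqrt d\le N<d$, that term is at most $2\log d$, and $\mathrm D_N(d)\ge\mathrm D_d(d)=\Omega(\sqrt{d\log d})$. If $N<\sqrt d$, it is $O(d/N)$. ∎

**Practical implementation.** The cover in Theorem 4 can be replaced by the results of at most $d^{2r}$ linear maximizations over $C$. Shortlist a maximizer of $w^\top c$ for each nonzero $w\in\{0,\dots,d\}^d$ with at most $r$ nonzero entries.

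To see that this suffices, fix $c$ and $T$. For any distribution $w$ on $T$, rounding $dw$ down shows that some shortlisted $a$ has $w^\top a\ge w^\top c-1/d$. By the minimax theorem, some *lottery* on the shortlist then meets the condition of Definition 3. The proof of Lemma 3 works with such lotteries as the $b_t$. The two bounds on $a$ used in Theorem 4 are linear in $a$, so they hold for lotteries too.

## 4 Adaptive Rules

By Theorem 3, a fixed shortlist needs superpolynomial size to give distortion $O(\sqrt d)$. If we may choose comparisons adaptively, voters need to see only a small part of it. For a random voter, it is enough to find a set of low weight that contains everything she clearly prefers to her favorite among $k$ samples.

**Lemma 4.** Let $q$ be a lottery on $S\subseteq C$, let $v$ be a voter, and let $k\le2\sqrt d$ be a power of two. With $O(d\log^3d)$ pairwise comparisons by $v$, a randomized procedure finds $b\in S$ and $B\subseteq S$ such that:

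1. $\mathbb E[u_v(b)]\le k\,u_v(q)$;
2. $u_v(a)\le u_v(b)+1/d$ for all $a\in S\setminus B$;
3. $\mathbb E[q(B)]\le3/k$.

The proof, in Appendix A, adapts the inference-dimension method of Kane et al. (2017). We combine the lemma with iterative reweighting in the style of Clarkson (1995).

**Definition 5 (Adaptive Cover Rule, $f_{\rm ACR}$).** Let $K$ be the least power of two with $K\ge\sqrt d$, and let $J=1+\log_2K$. Let $S$ be a $J^2$-cover of size at most $N=d^{2J^2}$.

For $k\in\{1,2,4,\dots,K\}$, *process $k$* gives each member of $S$ weight $1$ and runs $T=k\lceil\ln N\rceil$ rounds. In round $t$ it does the following.

1. Normalize the current weights to a lottery $q_t$.
2. Draw a voter $v_t$ uniformly and independently, and obtain $b_t$ and $B_t$ from Lemma 4.
3. Double the weight of every member of $B_t$.

It then outputs a sample from $\frac1T\sum_tq_t$. Let $\pi_k$ be the unconditional distribution of this output.

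The rule samples from $\pi_K$ with probability $2/38$, from $\pi_k$ for a uniformly chosen $k$ with probability $1/38$, and from $p_{\rm base}$ otherwise.

**Theorem 6.** $\mathrm D(f_{\rm ACR})\le38\sqrt d$. The rule draws $O(\sqrt d\log^3d)$ voters and makes $O(d^{3/2}\log^6d)$ pairwise comparisons in total.

*Proof.* At most one process is run, and $\ln N=O(\log^3d)$. This gives the two counts.

Fix $k$ and $a\in S$. Round $t$ multiplies the total weight by $1+q_t(B_t)$. Comparing the final weight of $a$ with the final total gives
$$\ln2\cdot|\{t:a\in B_t\}|\le\ln N+\sum_tq_t(B_t).$$
By property 3 of Lemma 4, the right side has expectation at most $4T/k$. So the numbers $\beta_v=\frac1T\sum_t\Pr[a\in B_t\mid v_t=v]$ satisfy $\mathbb E_v[\beta_v]\le6/k$.

Since $q_t$ is independent of $v_t$, properties 1 and 2 give, for every voter $v$,
$$k\,u_v(\pi_k)\ge\frac1T\sum_t\mathbb E[u_v(b_t)\mid v_t=v]\ge(1-\beta_v)\,u_v(a)-\frac1d.\tag{4}$$
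Averaging (4) over voters with $k=K$ yields
$$\mathrm{UW}(a)\le K\,\mathrm{UW}(\pi_K)+\frac6K+\frac1d\le2\sqrt d\;\mathrm{UW}(\pi_K)+\frac7{\sqrt d}.\tag{5}$$

Now let $U_v=1/d+\sum_ku_v(\pi_k)$ and $R_v=u_v(a)/U_v$. For each $k$, (4) shows that $\beta_v\le1/2$ implies $R_v\le2k$. By Markov's inequality, $\Pr_v[R_v>2k]\le12/k$. Set $\alpha=\sqrt d/J\le K$. Summing over the $J$ values of $k$,
$$\mathbb E_v[\min(R_v,\alpha)]\le2+\sum_k2k\Pr_v[R_v>2k]\le26J.\tag{6}$$

Substitute (5) and (6) into Lemma 3 with $r=J^2$. The third term there is at most $26/\sqrt d$, so
$$\mathrm{UW}(c^*)\le2\sqrt d\;\mathrm{UW}(\pi_K)+\frac{\sqrt d}J\sum_k\mathrm{UW}(\pi_k)+\frac{35}{\sqrt d}.$$
By Lemma 1, the last term is at most $35\sqrt d\;\mathrm{UW}(p_{\rm base})$. The right side is therefore at most $38\sqrt d$ times the expected welfare of the rule. ∎

## 5 Conclusion

Optimal distortion in linear social choice can be attained from ballots whose length depends only on the dimension. We have determined the best possible distortion, up to constant factors, for every shortlist size.

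Several questions remain. Theorem 3 uses the requirement that the winner be shortlisted, and we do not know whether polynomial-size fixed ballots give $O(\sqrt d)$ when an unranked candidate may win. For adaptive rules, the number of comparisons needed lies between $\Omega(d)$ (Appendix A) and $\widetilde O(d^{3/2})$. Our adaptive rule also maintains quasi-polynomially many weights, and a polynomial-time version would be useful. Finally, we do not claim that the constant $\sqrt2$ is optimal.

## Appendix A: Omitted Proofs

Both lower bounds fix $C$ and $n$ and draw the voters at random. Suppose every instance drawn has optimum at least $W$, while every deterministic rule has expected welfare at most $w$. Averaging over a rule's coins then shows that every randomized rule has distortion at least $W/w$. We may therefore treat the shortlist $S$ as fixed. Since distortion is at least $1$, we may also assume that $d$ is large.

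### Proof of Theorem 1

Let $K=\lfloor\sqrt{\min(N,d)}\rfloor$, and let $n\in[d/4,d/2]$ be a multiple of $K$. Let $C$ be the standard basis. Assign each voter $v$ her own *private* candidate $e_v$, and call the other $d-n\ge d/2$ candidates *public*.

Split the voters into $K$ equal groups. Each group independently draws a uniformly random order of the public candidates. A voter ranks her private candidate first, then the public candidates in her group's order, and then the rest in a fixed order.

Choose a group $G$ uniformly, and let $c_G$ be its first public candidate. Each $v\in G$ has vector $(e_v+c_G)/2$, and every other voter has vector $e_v$. These vectors lie in $\mathrm{CH}(C)$ and agree with the rankings. We have $\mathrm{UW}(c_G)=1/(2K)$. The other public candidates have welfare $0$, and private candidates have welfare at most $1/n\le4/d$.

Suppose $S$ contains $t$ public candidates, so $t\le\min(N,d)\le4K^2$. If $t=0$ then $c_G$ cannot win, so assume $t\ge1$. Call a group's first public candidate in $S$ its *leader*. Conditioned on the ballots, $G$ is uniform and its leader is $c_G$ with probability $t/(d-n)$. No other member of $S$ can be $c_G$.

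The number of groups whose leader is the winner is at most one plus the number of pairs of groups with a common leader. Its expectation is thus at most $1+K^2/(2t)$. Hence
$$\Pr[c_G\text{ wins}]\le\frac t{(d-n)K}\Big(1+\frac{K^2}{2t}\Big)\le\frac{9K}d.$$
The expected welfare is at most $4/d+9/(2d)<9/d$, so the distortion is at least $d/(18K)$. ∎

This proof restricts only the number of public candidates that the rule inspects or elects, and choosing them adaptively does not help. Given the rankings of those inspected so far, the distribution of the instance is invariant under permutations of the remaining public candidates. So we may assume that the rule takes them in a fixed order. A rule making $Q$ comparisons involves at most $2Q+1$ candidates, and therefore needs $Q=\Omega(d)$ to have distortion $O(\sqrt d)$.

### Proof of Theorem 3

We hide one of logarithmically many scales from the rule, as in the lower bounds of Bhaskar, Dani, and Ghosh (2018) for truthful rules and of Ebadian et al. (2024) for proportional fairness. Here each scale is a copy of Example 1, sized so that all scales have equally good hidden candidates.

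Set
$$L=\lfloor(\log_4d)/10\rfloor,\qquad r=\lceil8\log N/\log d\rceil.$$
It suffices to prove a bound of $\Omega(\sqrt{dL/r})$. If $r>L$ this follows from Theorem 1, so assume $r\le L$. Let $K$ be the largest power of $4$ with $K\le\sqrt{d/(rL)}$. For large $d$ we have $K\ge4^L$. Let $n\in[d/4,d/2]$ be a multiple of $K$.

**Candidates.** For each level $j\in[L]$, split the voters into $K/4^j$ equal groups of consecutive voters. These partitions are nested, and there are at most $K/3$ groups in total. Let $g_j(v)$ be the level-$j$ group containing $v$.

Give each voter one private coordinate. Give each group $r$ *hub* coordinates and $\lfloor\sqrt d\rfloor$ *pool* coordinates. All these coordinates are distinct, which is possible because $n+(K/3)(r+\sqrt d)\le d$.

Let $s_j=r4^j\le Ld^{1/10}$. For a level-$j$ group $g$, let $C_g$ consist of the uniform vectors on all sets made of its $r$ hub coordinates and $s_j-r$ of its pool coordinates. The candidate set is the union of the $C_g$ and the private basis vectors $e_v$.

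**Voters.** Draw $c_g\in C_g$ uniformly and independently for every group $g$. Independently, draw a uniform level $\ell\in[L]$ and a uniform level-$\ell$ group $G$. A voter $v\notin G$ has vector $e_v$. A voter $v\in G$ has vector
$$\beta\,e_v+\frac12\sum_{j=1}^\ell8^{j-\ell}\,c_{g_j(v)},$$
where $\beta\ge3/7$ makes the coefficients sum to $1$. All voters lie in $\mathrm{CH}(C)$, and
$$\mathrm{UW}(c_G)=\frac{4^\ell}K\cdot\frac1{2s_\ell}=\frac1{2Kr}\ge\frac12\sqrt{\frac L{rd}}.\tag{7}$$

The *reference order* of $v$ lists $e_v$, then $C_{g_1(v)},\dots,C_{g_L(v)}$, and then all other candidates. Within each of these $L$ sets $C_g$, candidates appear by decreasing inner product with $c_g$. All remaining ties follow a fixed order. The reference order does not depend on $(\ell,G)$. Voter $v$ ranks candidates by utility and breaks ties by her reference order.

**The ballots hide $G$.** Let $\mathcal E$ be the event that, for every $g$, each $a\in S\cap C_g$ shares at most $r$ pool coordinates with $c_g$. It depends only on the $c_g$. A union bound over $a\in S$ and over $r$-subsets of its pool coordinates gives
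$$\Pr[\text{not }\mathcal E]\le N\left(\frac{s_L^2}{\lfloor\sqrt d\rfloor}\right)^r\le Nd^{-r/4}\le\frac1N\le\frac1d.$$

Assume $\mathcal E$. If $g$ has level $j$, every $a\in S\cap C_g$ satisfies $r/s_j^2\le a^\top c_g\le2r/s_j^2$. So for $v\in G$, $j\le\ell$ and $a\in S\cap C_{g_j(v)}$,
$$\mu_j\le u_v(a)\le2\mu_j,\qquad\text{where }\mu_j=\frac{2^{-j}8^{-\ell}}{2r}.\tag{8}$$
This voter has utility $\beta>2\mu_1$ for $e_v$, and utility $0$ for all other shortlisted candidates. Since $\mu_j=2\mu_{j+1}$, her utility on $S$ is non-increasing along her reference order. The same is plainly true for $v\notin G$.

Thus, on $\mathcal E$, every ballot is the reference order restricted to $S$. The winner is then determined by the $c_g$ and does not depend on $(\ell,G)$.

**Welfare.** Fix a choice of the $c_g$ satisfying $\mathcal E$, and let $a$ be the winner. If $a$ is private, its welfare is at most $4/d$.

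Otherwise $a\in C_g$ for some group $g$, of level $j$ say. Its welfare is zero unless $\ell\ge j$ and $G\supseteq g$. For each $\ell\ge j$, the level-$\ell$ group containing $g$ is chosen with probability $4^\ell/(LK)$. In that case only the voters in $g$ value $a$, and (8) gives $\mathrm{UW}(a)\le(4^j/K)\cdot2\mu_j$. The expected welfare of $a$ is therefore at most
$$\sum_{\ell=j}^L\frac{4^\ell}{LK}\cdot\frac{2^j8^{-\ell}}{Kr}\le\frac2{LK^2r}\le\frac{32}d,$$
where we used $K^2\ge d/(16rL)$.

The failure of $\mathcal E$ adds at most $1/d$, so the rule has expected welfare at most $33/d$. By (7), the distortion is at least $\sqrt{dL/r}/66$. ∎

### Proof of Lemma 4

Let $b$ be the favorite of $v$ among $k$ independent samples from $q$. Finding it takes at most $k-1$ comparisons. Property 1 holds because a maximum of non-negative numbers is at most their sum.

Let $\eta=q(\{a:a\succ_vb\})$. A fresh sample beats $k$ others with probability at most $1/(k+1)$, so $\mathbb E[\eta]\le1/k$.

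Say that a list $Z$ of candidates *certifies* $a$ if $w^\top a\le w^\top b+1/d$ for every $w\in\Delta_d$ consistent with $v$'s ranking of $Z\cup\{b\}$. This can be tested from that ranking by a linear program. Enlarging $Z$ preserves certification. Choose an integer $M=O(d\log d)$ with $2^M>(2Md)^d$.

*Claim.* If $b=z_0\succeq_vz_1\succeq_v\dots\succeq_vz_M$, then some $z_h$ with $h\ge1$ is certified by $z_1,\dots,z_{h-1}$.

To prove this, let $\delta_j=z_{j-1}-z_j$. The $2^M$ subset sums of the $\delta_j$ lie in $[-M,M]^d$, which is a union of $(2Md)^d$ cubes of side $1/d$. Two distinct subsets have sums in the same cube. Subtracting them gives an index $h$ and coefficients $\sigma_j\in\{-1,0,1\}$ with $\sigma_h=-1$ and $\|\sum_{j\le h}\sigma_j\delta_j\|_\infty\le1/d$. Now
$$b-z_h=\sum_{j\le h}\delta_j=\sum_{j<h}(1+\sigma_j)\,\delta_j-\sum_{j\le h}\sigma_j\delta_j.$$
Any $w\in\Delta_d$ consistent with the order of $z_0,\dots,z_{h-1}$ has $w^\top\delta_j\ge0$ for $j<h$. Hence $w^\top(b-z_h)\ge-1/d$, which proves the claim.

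Start with $B=S$ and run $\log_2k$ phases, stopping early if $q(B)=0$. In each phase, draw a list $Z$ of $2M$ independent samples from $q$ conditioned on $B$. Have $v$ sort $Z\cup\{b\}$, and delete from $B$ every candidate that $Z$ certifies. In total this takes $O(M\log M\log k)=O(d\log^3d)$ comparisons. Property 2 holds because the vector $v$ is consistent with her own ranking.

For property 3, consider one phase and imagine one extra sample. Call one of the $2M+1$ samples *exceptional* if $v$ ranks it weakly below $b$ and the other $2M$ samples do not certify it. By the claim, fewer than $M$ samples are exceptional. By symmetry, the extra sample is exceptional with probability at most $1/2$. So the set $B'$ left after the phase satisfies
$$\mathbb E[q(B')\mid b,B]\le\eta+q(B)/2.$$
After $\log_2k$ phases, $\mathbb E[q(B)]\le2\,\mathbb E[\eta]+1/k\le3/k$. ∎
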